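# How Much Can a Shuffle Change a Ranking? The Worst-Case Stability of SortNet's Tree Sort

Claude

*Autonomous unpublished manuscript*

***Abstract*—** SortNet ranks objects by inserting them into a binary search tree with a learned comparator. When the comparator is not transitive, the result depends on the initial shuffle. We determine how strong this dependence can be, for a comparator without ties, a uniformly random shuffle, and a tree that is not rebalanced. If a fraction $\delta$ of the triples is cyclic, two independent runs disagree, in expectation, on at most a fraction $\sqrt\delta$ of the pairs. The precise bound is an explicit piecewise algebraic function of the number $n$ of objects and the number $c$ of cyclic triples. Whenever $c/n\to\infty$, it is matched within a factor $1-o(1)$ by a lower bound for every procedure that sees the shuffled objects only through the comparator's decisions, even if all pairs are compared. In the same regime, the worst-case expected number of comparator decisions contradicted by the tree is at most $4/3+o(1)$ times the best possible. For the quadratic one-against-all scheme, the worst case is larger than that of the tree by a factor of at least $9/8-o(1)$. The upper bounds follow from a sharp inequality for bounded skew-symmetric matrices.

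***Index Terms*—** Learning to rank, lower bounds, non-transitive preferences, quicksort, tournaments.

## I. Introduction

A preference function learned from pairs of examples need not define an order. It may prefer $x$ to $y$, $y$ to $z$, and $z$ to $x$. A sorting algorithm that calls such a function still returns a ranking, but it may return a different one when the same objects arrive in a different order.

Rigutini, Papini, Maggini, and Scarselli [1] examined this effect for SortNet, which combines a comparative neural network (CmpNN) with a binary search tree. They found that about 1% or fewer of the test triples were cyclic, and that retrieval scores varied little over 20 shuffles. They also found no significant gain from ranking by the number of wins in a one-against-all championship. These experiments raise two questions. How much stability does a measured fraction of cyclic triples guarantee? Could a different ranking stage guarantee more?

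We answer both questions, measuring instability by the expected fraction of pairs that two independent runs order differently. The comparator has no ties but is otherwise arbitrary, the shuffle is uniform, and the tree is not rebalanced. For a fixed fraction $\delta\in(0,1/4]$ of cyclic triples, the worst-case instability of the tree converges to

$$\tfrac12\Phi(4\delta)\le\sqrt\delta$$

as the number of objects grows, where $\Phi$ is defined in Section III-A. Equality holds at $\delta=1/(4k^2)$ for every positive integer $k$. No procedure that relies only on the comparator's decisions has a smaller limit. Thus $O(n\log n)$ expected comparisons already give the best asymptotic guarantee obtainable from all $\binom n2$ of them.

We also count the decisions of the comparator that the ranking contradicts. Under this measure, the asymptotic worst case of the tree is strictly better than that of the championship.

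Section II discusses earlier results. Section III gives the definitions and proves the matrix inequality on which the upper bounds rest. Section IV treats stability, and Section V treats agreement with the comparator. Section VI lists what remains open.

## II. Related Works

Counting cyclic triples as a measure of inconsistency goes back to Kendall and Babington Smith [2]. A recent study of this statistic in random tournaments is [3].

Insertion into a search tree in random order is equivalent to randomized quicksort. Ailon, Charikar, and Newman [4] showed that quicksort contradicts, in expectation, at most three times as many decisions as the best ranking. Ailon and Mohri [5] showed that it makes $O(n\log n)$ expected comparisons with any comparator, and that it preserves the comparator's loss against every two-class ground truth in expectation. Lemma 2 below is the decomposition used in those two papers. Ranking by wins is a 5-approximation [6].

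Fox and Sudakov [7] proved that some ranking contradicts at most $27\sqrt{nc}$ decisions. Even with the best possible constant in that bound, combining it with [4] loses a factor of three. Theorem 4 loses a factor of at most $4/3$.

Another line of work assumes a true order and random comparison errors. It covers quicksort [8], [9], insertion sort [10], and algorithms designed for persistent faults [11]. Our bounds assume neither a true order nor a noise model.

The closest analytic results relate the Kendall and Spearman distances between two rankings. The classical inequalities are due to Daniels [12] and to Durbin and Stuart [13], and the exact region was found by Schreyer, Paulin, and Trutschnig [14]. Combining [5] with [13] bounds the instability of quicksort asymptotically by $\sqrt{2\delta}$, and using [14] instead does not improve the constant as $\delta\to0$. This is the best bound that we can derive from earlier work.

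To reach the optimal value, we exploit the independence of the two runs. This requires extending the inequality of [14] from averages of two rankings to all bounded skew-symmetric matrices. The extremal configurations have several equal blocks and one smaller block. They also occur in [14], in Razborov's triangle density theorem [15], and in the study of short cycles in tournaments [16], [17]. Our final reduction to power sums is in the spirit of the spectral method of [17].

## III. Cyclic Triples and a Matrix Inequality

A *comparator* on $n\ge3$ objects specifies exactly one of $i\succ j$ and $j\succ i$ for each pair of distinct objects. When $i\succ j$, we call $(i,j)$ an *arc* and set $T_{ij}=1$ and $T_{ji}=-1$. We also set $T_{ii}=0$. The *net score* of $i$ is $d_i=\sum_jT_{ij}$.

Let $c$ be the number of cyclic triples, and let $\delta=c/\binom n3$. A noncyclic triple has exactly one member that beats the other two. Counting triples by this member gives the identity [2]

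$$\sum_i d_i^2=\frac{n^3-n}{3}-8c. \tag{1}$$

In particular, $c\le(n^3-n)/24$.

A *procedure* receives the objects in uniformly random order and returns a ranking. It may be randomized and may make any number of comparisons, but the comparator's decisions are its only information about the objects. Some restriction of this kind is needed, since presorting by an identifier would cancel the shuffle. An arc $(i,j)$ is *upset* if the ranking places $j$ before $i$. We study two quantities.

1) The *instability* $D$ is the expected number of pairs ordered differently by two independent runs.
2) The quantity $U$ is the expected number of upsets in one run.

If $u_e$ is the probability that the arc $e$ is upset, then

$$D=\sum_e2u_e(1-u_e),\qquad U=\sum_eu_e. \tag{2}$$

*Example 1:* A small $\delta$ does not make every sorting algorithm stable. Reverse each arc of a transitive comparator independently with probability $p=n^{-1/2}$, where $n\ge4$. The expected value of $\delta$ is $p(1-p)$. Straight insertion sort never compares a pair twice, and each comparison stops the moving object with probability at least $p$. It therefore makes at most $n/p$ expected exchanges.

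By Markov's inequality, some fixed comparator has $\delta\le3p$ and at most $3n/p$ expected exchanges. Two independent shuffles disagree on half of the pairs on average, so this comparator gives $D\ge\frac12\binom n2-6n^{3/2}$, although $\delta\to0$.

### A. Limiting Curve

For $a\in(0,1]$, let $k=\lfloor1/a\rfloor$ and $b=1-ka$, and define

$$P(a)=ka^2+b^2,\qquad Q(a)=ka^3+b^3,$$

with $P(0)=Q(0)=0$. Both functions are continuous. On $1/(k+1)<a<1/k$, their derivatives $2k(a-b)$ and $3k(a^2-b^2)$ are positive. Hence

$$\Phi(Q(a))=P(a)$$

defines an increasing homeomorphism $\Phi$ of $[0,1]$. For example, $\Phi(y)=(1+2y)/3$ when $y\ge1/4$. The Cauchy–Schwarz inequality gives $\Phi(y)\le\sqrt y$, with equality at $y=1/k^2$.

Our bounds are expressed through

$$\Lambda(n,c)=\frac14\left(n^2\,\Phi\!\left(\frac{24c+n}{n^3}\right)-n\right).$$

This quantity increases with $c$ and satisfies

$$\Lambda(n,c)\le\frac{\sqrt{n^2+24nc}-n}{4}\le\sqrt{\frac{3nc}{2}}\le\sqrt\delta\binom n2. \tag{3}$$

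For fixed $\delta$, the ratio $\Lambda(n,c)/\binom n2$ tends to $\Phi(4\delta)/2$.

The following lemma is known [14, Lemma 4.2]. We include its short proof.

*Lemma 1:* Every finite probability vector $\lambda$ satisfies $\sum_i\lambda_i^3\ge\Phi^{-1}\big(\sum_i\lambda_i^2\big)$.

*Proof:* Fix the dimension and $\sum_i\lambda_i^2$, and choose $\lambda$ to minimize $\sum_i\lambda_i^3$. Suppose that three coordinates satisfy $x>y\ge z>0$. The monic cubic with these roots is negative at zero, nonnegative at its local maximum, and negative at its local minimum. After a small positive constant is added, it still has three positive roots. The new roots have the same sum and sum of squares, and a smaller product. Their sum of cubes is therefore smaller, a contradiction.

Thus all positive coordinates, except at most one, equal the largest coordinate $a$. The two power sums are then $P(a)$ and $Q(a)$. ■

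### B. Main Inequality

*Theorem 1:* Let $m$ be a finite probability vector, and let $A$ be a skew-symmetric matrix with entries in $[-1,1]$. Put

$$z_i=\sum_jm_jA_{ij},\qquad X=1-\sum_{i,j}m_im_jA_{ij}^2,\qquad Y=1-3\sum_im_iz_i^2.$$

Then $Y\ge\Phi^{-1}(X)$.

*Proof:* The function $\Phi^{-1}$ is continuous and strictly increasing. Its Bernstein polynomials therefore have positive derivatives on $[0,1]$ and converge to it uniformly. After subtracting the approximation error from each of them, it suffices to prove $Y\ge\psi(X)$ for every polynomial $\psi$ with $\psi'>0$ and $\psi\le\Phi^{-1}$ on $[0,1]$.

Fix such a $\psi$ and the dimension. By compactness, some pair $(m,A)$ minimizes $Y-\psi(X)$. Delete the indices with $m_i=0$. We will show that, at this minimizer, $X$ and $Y$ are the second and third power sums of a probability vector. Lemma 1 then shows that the minimum is nonnegative.

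*1) First-order conditions.* Let $s=\frac23\psi'(X)>0$, evaluated at the minimizer. There, the differential of $Y-\psi(X)$ is three times that of

$$L=\frac s2\sum_{i,j}m_im_jA_{ij}^2-\sum_im_iz_i^2,$$

with $s$ held constant. Varying $A_{ij}$ together with $A_{ji}=-A_{ij}$ gives

$$\frac{\partial L}{\partial A_{ij}}=2m_im_j\big(sA_{ij}-(z_i-z_j)\big).$$

Write $\operatorname{clip}(t)=\max(-1,\min(1,t))$. Optimality on $[-1,1]$ implies

$$A_{ij}=\operatorname{clip}\!\left(\frac{z_i-z_j}{s}\right). \tag{4}$$

Let $H(t)=t^2/s$ for $|t|\le s$ and $H(t)=2|t|-s$ otherwise. Then $H'(t)=2\operatorname{clip}(t/s)$. Define

$$G(z)=z^2-\sum_jm_jH(z-z_j).$$

Using the definition of $z_i$ and then (4), we obtain

$$\begin{aligned}
\frac{\partial L}{\partial m_i}
&=s\sum_jm_jA_{ij}^2-z_i^2+2\sum_jm_jz_jA_{ij}\\
&=z_i^2+\sum_jm_j\big(sA_{ij}^2-2(z_i-z_j)A_{ij}\big)=G(z_i).
\end{aligned}$$

All the masses are positive, so these partial derivatives are equal. Also, (4) gives $G'(z_i)=2z_i-2\sum_jm_jA_{ij}=0$. Thus

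$$G(z_i)=G(z_j)\quad\text{and}\quad G'(z_i)=0\qquad\text{for all }i,j. \tag{5}$$

*2) Separation into groups.* We claim that the values $z_i$ split into consecutive groups, each of diameter at most $s$, with gaps of at least $s$ between groups.

We build the groups from left to right. Let $\alpha$ be the smallest unassigned value, and assume inductively that all assigned values are at most $\alpha-s$. Let $\beta$ be the largest value in $[\alpha,\alpha+s]$. The next group consists of the indices with values in $[\alpha,\beta]$. We must show that all later values are at least $\beta+s$. This is immediate if $\beta=\alpha$, so suppose that $\beta>\alpha$.

On $[\alpha,\beta]$, every function $z\mapsto\operatorname{clip}((z-z_j)/s)$ is convex. Indeed, it equals $1$ if $j$ belongs to an earlier group, and it equals $\max(-1,(z-z_j)/s)$ otherwise. Hence $G'$ is concave on this interval. By (5), $G'$ vanishes at both endpoints and has integral zero, so it vanishes identically.

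It follows that each of these convex functions is affine on $[\alpha,\beta]$. In particular, no breakpoint $z_j-s$ lies in $(\alpha,\beta)$, so no value lies in $(\alpha+s,\beta+s)$. By the choice of $\beta$, none lies in $(\beta,\alpha+s]$ either. This proves the claim.

*3) Power sums.* For a group $I$, let $M_I$ be its mass and let $\ell_I$ be the mass of all earlier groups. Under the weights $m_i/M_I$, let $\bar z_I$ be the mean of $z_i$ and let $v_I$ be the variance of $z_i/s$. The values $z_i/s$ of a group lie in an interval of length one, so $v_I\le1/4$.

By (4), $A_{ij}=\operatorname{sign}(z_i-z_j)$ between groups, and $A_{ij}=(z_i-z_j)/s$ inside a group. Therefore

$$X=\sum_IM_I^2(1-2v_I).$$

For $i\in I$, the definition of $z_i$ reads

$$z_i=(2\ell_I+M_I-1)+M_I\frac{z_i-\bar z_I}{s}.$$

Consequently,

$$\begin{aligned}
\sum_{i\in I}m_iz_i^2&=M_I(2\ell_I+M_I-1)^2+M_I^3v_I\\
&=\int_{\ell_I}^{\ell_I+M_I}(2t-1)^2\,dt-\frac{M_I^3}{3}+M_I^3v_I.
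\end{aligned}$$

The integrals add up to $1/3$, which gives

$$Y=\sum_IM_I^3(1-3v_I).$$

Finally, put $\lambda_I^\pm=M_I\big(\frac12\pm\sqrt{\frac14-v_I}\big)$. These two numbers are nonnegative, with sum $M_I$ and product $M_I^2v_I$. Over all groups, they form a probability vector whose squares sum to $X$ and whose cubes sum to $Y$. ■

Equality holds for $m=(a,\dots,a,b)$ and $A_{ij}=\operatorname{sign}(i-j)$, so the curve in Theorem 1 cannot be improved.

We call a system of weights on the arcs *balanced* if, at each object, the total weight entering equals the total weight leaving.

*Corollary 1:* Consider a comparator on $n$ objects with $c$ cyclic triples. Let $A$ be an $n\times n$ skew-symmetric matrix with entries in $[-1,1]$ and $\sum_i(\sum_jA_{ij})^2\ge\sum_id_i^2$. Then

$$\frac12\sum_{i<j}(1-A_{ij}^2)\le\Lambda(n,c). \tag{6}$$

In particular, all balanced weights $x_e\in[0,1]$ satisfy

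$$\sum_e2x_e(1-x_e)\le\Lambda(n,c). \tag{7}$$

*Proof:* Take $m_i=1/n$ in Theorem 1. Then $n^2X=n+2\sum_{i<j}(1-A_{ij}^2)$, and (1) gives $Y\le(24c+n)/n^3$. This proves (6).

For (7), set $A_{ij}=-A_{ji}=1-2x_e$ for each arc $e=(i,j)$. Since the weights are balanced, the row sums of $A$ are the net scores $d_i$. ■

## IV. Stability of the Ranking

### A. Tree Sort

*Tree sort* inserts the shuffled objects into a binary search tree without rebalancing, and then reads the tree in order. Equivalently, it picks a uniformly random pivot, places the objects that beat the pivot before it and the others after it, and recurses on both sides.

*Lemma 2 ([4], [5]):* For tree sort, there are weights $w_\tau\ge0$ on the cyclic triples such that

$$u_e=\sum_{\tau\ni e}w_\tau \tag{8}$$

for every arc $e$. In particular, the upset probabilities are balanced.

*Proof:* For a cyclic triple $\tau$, consider the event that some recursive call contains all three of its members and picks one of them as the pivot. This happens at most once in a run, and each member is equally likely to be picked. Let $w_\tau$ be one third of the probability of this event.

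An arc $(i,j)$ is upset exactly when a call containing $i$ and $j$ picks a pivot $p$ with $j\succ p\succ i$. These are the pivots that complete the arc to a cyclic triple, which proves (8). Each cyclic triple has one arc entering and one arc leaving each of its members, so the weights $u_e$ are balanced. ■

*Theorem 2:* For every comparator on $n\ge3$ objects with $c$ cyclic triples, tree sort satisfies

$$\frac{4c}{n}\le D\le\Lambda(n,c)\le\sqrt\delta\binom n2. \tag{9}$$

Moreover, if $r_i$ and $r_i'$ are the positions of object $i$ in two independent runs, then

$$\mathbb E\sum_i(r_i-r_i')^2=4c. \tag{10}$$

*Proof:* The upper bounds follow from (2), Lemma 2, (7), and (3).

Let $S$ be the skew-symmetric matrix of the first ranking, with $S_{ij}=1$ when $i$ precedes $j$. Its row sums are $\sigma_i=n+1-2r_i$, and $\sum_i\sigma_i^2=(n^3-n)/3$. Define $S'$ and $\sigma'$ in the same way for the second run. Since the upset probabilities are balanced, $\mathbb E\sigma_i=d_i$. Independence and (1) now give

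$$\mathbb E\sum_i(\sigma_i-\sigma_i')^2=\frac{2(n^3-n)}3-2\sum_id_i^2=16c,$$

which is (10).

For the lower bound, we use the identity behind Daniels' inequality [12]. Put $\gamma_{ijl}=S_{ij}+S_{jl}+S_{li}$, and define $\gamma'$ from $S'$. Expanding the products gives

$$\sum_{i<j<l}\gamma_{ijl}\gamma'_{ijl}=n\sum_{i<j}S_{ij}S'_{ij}-\sum_i\sigma_i\sigma_i'. \tag{11}$$

Every term on the left is $\pm1$, so the left side is at most $\binom n3$. The expectation of the right side is

$$n\left(\binom n2-2D\right)-\sum_id_i^2=\binom n3-2nD+8c.$$

Hence $D\ge4c/n$. ■

Identity (10), which also follows quickly from [5], says that the expected Spearman correlation of two runs is $1-24c/(n^3-n)$. For odd $n$, this is exactly the coefficient of consistence of [2].

*Example 2:* The lower bound in (9) is attained. Place the objects at distinct points of a circle, with no two antipodal. Let $i\succ j$ when $j$ is less than half a turn clockwise from $i$. The comparator is transitive on each side of the first pivot, so every output lists the points clockwise from some starting point. Since $\gamma_{ijl}$ depends only on the cyclic order, all terms on the left of (11) equal $1$. Thus $D=4c/n$.

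For odd $n$, the points can be moved one at a time from a half circle, where $\delta=0$, to a regular polygon, where $\delta>1/4$. Each move changes $\delta$ by at most $3/n$. These examples therefore cover every limiting density in $[0,1/4]$.

### B. Lower Bound for Every Procedure

A *block comparator* partitions the objects into an ordered list of blocks, and every object beats all the objects in later blocks. All its cyclic triples lie inside blocks.

Let $c=c(n)$ be integers satisfying

$$c\le\frac{n^3-n}{24},\qquad \frac cn\to\infty. \tag{12}$$

This allows the density of cyclic triples to be fixed or to tend to zero. Choose $a$ with $Q(a)=(24c+n)/n^3$, and let $k$ and $b$ be as in Section III-A. Since $Q(a)\le a^2$, we have $an\to\infty$. Also,

$$\Lambda(n,c)\le\frac{k(an)^2+(bn)^2}{4}. \tag{13}$$

*Lemma 3:* Under (12), for large $n$, consider a block comparator with $k$ blocks of size at most $an-1$, one possibly empty block of size at most $bn$, and all other blocks of size one. It has at most $c$ cyclic triples.

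*Proof:* Put $f(t)=t^3-t$, so that $24c=kf(an)+f(bn)$. By (1), a block of size $M$ has at most $f(M)/24$ cyclic triples. For each of the first $k\ge1$ blocks, $f(M)\le f(an)-1$. For the additional block, $f(M)\le f(bn)+1$. Summing proves the lemma. ■

We fill the blocks with comparators that are so symmetric that no procedure can treat one arc differently from another.

*Theorem 3:* Under (12), there are comparators $T_n$ on $n$ objects, with $c_n\le c$ cyclic triples and $c_n=(1-o(1))c$, on which every procedure satisfies

$$D\ge(1-o(1))\Lambda(n,c),\qquad U\ge(1-o(1))\Lambda(n,c),$$

and

$$\mathbb E\sum_i(r_i-r_i')^2\ge4c_n.$$

The $o(1)$ terms do not depend on the procedure.

*Proof:* For a prime $q\equiv3\pmod4$, the Paley comparator on $\mathbb F_q$ sets $i\succ j$ when $i-j$ is a nonzero square. Its matrix satisfies $TT^{\mathsf T}=qI-J$, where $J$ is the all-ones matrix. Its net scores are zero, so it has $(q^3-q)/24$ cyclic triples.

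We first recall the standard argument that every ranking upsets about half of its arcs [18]. The operator norm of $T$ is $\sqrt q$. Hence, for disjoint sets $V$ and $W$,

$$\Big|\sum_{i\in V,\,j\in W}T_{ij}\Big|\le\sqrt{q|V||W|}\le\frac{\sqrt q}{2}(|V|+|W|).$$

Split any ranking into halves recursively and apply this bound to each split. There are $\lceil\log_2q\rceil$ levels, and each contributes at most $q^{3/2}/2$. The fraction of upset arcs is therefore $\frac12+O(\log q/\sqrt q)$, uniformly over all rankings.

Now let $q$ be the largest prime congruent to $3$ modulo $4$ that is at most $an-1$. Let $q'$ be the largest such prime that is at most $bn$, or zero if there is none. The prime number theorem for arithmetic progressions gives $q=(1-o(1))an$ and $bn-q'=o(an)$. Form $T_n$ from $k$ Paley blocks of size $q$, one of size $q'$, and singletons. Lemma 3 gives $c_n\le c$, and the exact count in each block gives $c_n=(1-o(1))c$.

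The output distribution of any procedure is invariant under the automorphisms of $T_n$. Indeed, applying an automorphism to a uniform shuffle leaves it uniform and changes no answer of the comparator.

Inside a Paley block, consider the maps $x\mapsto gx+h$, where $g$ is a nonzero square. They are automorphisms and act transitively on the arcs of the block. They extend to $T_n$ by fixing all other objects. Consequently, all arcs of a block have the same upset probability. This common probability equals the expected fraction of upsets in the block, which is $\frac12+O(\log q/\sqrt q)$ for a block of size $q$.

By (2), each block of size $q$ contributes $(1-o(1))(an)^2/4$ to both $D$ and $U$. The block of size $q'$ contributes $(bn)^2/4-o((an)^2)$. The first two claims now follow from (13).

Finally, the positions of the objects in a block have a common mean, by invariance under translations. The squared deviations of $q$ distinct integers from any fixed number sum to at least $(q^3-q)/12$. This is twice the number of cyclic triples in the block. Therefore

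$$\mathbb E\sum_i(r_i-r_i')^2=2\sum_i\operatorname{Var}(r_i)\ge4c_n.\qquad■$$

Let $\mathcal T(n,c)$ be the class of comparators on $n$ objects with at most $c$ cyclic triples. Theorems 2 and 3 show that, under (12),

$$\inf_{\text{procedures}}\ \max_{T\in\mathcal T(n,c)}D=(1-o(1))\Lambda(n,c),$$

and that tree sort attains this value asymptotically.

The hard comparators lie within the model of [1]. For objects with distinct feature vectors, the uniform-norm case of the approximation theorem [1, Theorem 1] supplies a sufficiently wide CmpNN that realizes any prescribed comparator on them.

## V. Agreement with the Comparator

### A. Upsets of Tree Sort

Corollary 1 applies to all balanced weights, not only to the actual upset probabilities. Rescaling those probabilities gives a bound on $U$.

*Theorem 4:* For every comparator on $n\ge3$ objects with $c$ cyclic triples, tree sort satisfies

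$$\frac23U\le D\le\frac43U\qquad\text{and}\qquad U\le\frac43\Lambda(n,c).$$

*Proof:* By (8),

$$U=3\sum_\tau w_\tau,\qquad \sum_eu_e^2=\sum_\tau w_\tau\sum_{e\in\tau}u_e.$$

Every ranking upsets one or two arcs of a cyclic triple, so each inner sum lies in $[1,2]$. Thus

$$\frac U3\le\sum_eu_e^2\le\frac{2U}3.$$

The first claim follows from (2). For the second, apply (7) to the balanced weights $x_e=\frac34u_e$:

$$\Lambda(n,c)\ge\frac32U-\frac98\sum_eu_e^2\ge\frac34U.\qquad■$$

Together with Theorem 3, this places the worst case of tree sort within a factor $4/3+o(1)$ of the best possible, under (12).

### B. One-Against-All Scheme

The *one-against-all* scheme compares every pair and ranks the objects by decreasing number of wins. We let the shuffle break ties. Its worst-case stability is asymptotically the same as that of tree sort, but its worst-case number of upsets is larger.

*Theorem 5:* The one-against-all scheme satisfies $D\le\Lambda(n,c)$ for every comparator in $\mathcal T(n,c)$. Under (12), there are comparators in $\mathcal T(n,c)$ on which it makes at least $(\frac32-o(1))\Lambda(n,c)$ upsets, however ties are broken.

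*Proof:* The expected ranking matrix is $A_{ij}=\operatorname{sign}(d_i-d_j)$, and $D=\frac12\sum_{i<j}(1-A_{ij}^2)$. Let $\hat d$ be the vector of row sums of $A$. Then

$$\sum_i\hat d_id_i=\sum_{i<j}|d_i-d_j|\ge\sum_{i<j}T_{ij}(d_i-d_j)=\sum_id_i^2.$$

The Cauchy–Schwarz inequality gives $\|\hat d\|\ge\|d\|$, so (6) proves the first claim.

For the second claim, we construct a block of large size $M$. Choose $t\in\{\lfloor\sqrt M\rfloor,\lfloor\sqrt M\rfloor+1\}$ so that $q=M-t$ is odd. On the objects $1,\dots,q$, set

$$j\succ i\iff (j-i)\bmod q\in\{1,\dots,(q-1)/2\}.$$

These objects have equal numbers of wins among themselves. Let object $i$ beat exactly $\lfloor t(q-i)/q\rfloor$ of the $t$ additional objects, and orient the pairs of additional objects arbitrarily.

If $q/t\le j-i\le(q-1)/2$, then $i$ has strictly more wins than $j$, although $j\succ i$. The number of such pairs is

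$$\sum_{q/t\le h\le(q-1)/2}(q-h)=\Big(\frac38-o(1)\Big)M^2.$$

Use $k$ such blocks of size $\lfloor an\rfloor-1$, one block of size $\lfloor bn\rfloor$, and singletons. The block of size $\lfloor bn\rfloor$ is built in the same way, or arbitrarily if it is too small for the construction. By Lemma 3, there are at most $c$ cyclic triples. Objects in the same block have equal numbers of wins outside it, so all the upsets counted above occur. Their total is at least

$$\Big(\frac38-o(1)\Big)\big(k(an)^2+(bn)^2\big),$$

and (13) completes the proof. ■

Under (12), the worst case of the one-against-all scheme therefore exceeds that of tree sort by a factor of at least $(3/2)/(4/3)-o(1)=9/8-o(1)$.

### C. Values for the Reported Comparators

Table I evaluates the bounds at the best test-set rates of consistent triples in [1, Table X]. Those rates were estimated from sampled triples. For illustration, each is treated here as the exact rate within one large result set.

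**TABLE I.** Guarantees for tree sort at the reported rates of consistent triples

| | TD2003 | TD2004 | OHSUMED |
|---|---|---|---|
| Consistent triples | 98.94% | 99.13% | 99.85% |
| Expected Spearman correlation of two runs | 0.958 | 0.965 | 0.994 |
| Expected share of pairs on which two runs differ | 1.4%–10.3% | 1.1%–9.4% | 0.2%–3.9% |
| Expected share of upset pairs, at most | 13.8% | 12.5% | 5.2% |

These guarantees concern the whole ranking. A small $\delta$ alone cannot control a measure such as $P@10$. For example, a Paley block of fixed size, placed above a long transitive list, makes the first ten results unstable while $\delta\to0$. The small variations of such measures reported in [1] must therefore also depend on further properties of the data.

## VI. Conclusion

We have determined the asymptotic worst-case sensitivity of SortNet's tree sort to a uniform shuffle, in terms of the number of cyclic triples. The upper bound holds for every comparator without ties and every $n\ge3$. When $c/n\to\infty$, no procedure based only on the comparator's decisions improves it by a constant factor. In the same regime, the one-against-all scheme gives no better worst-case stability and contradicts the comparator more often in the worst case.

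Two questions remain open. We have located the worst-case expected number of upsets of tree sort only between $(1-o(1))\Lambda(n,c)$ and $\frac43\Lambda(n,c)$. Our upper bounds for the tree also rely on uniformly random pivots, so they do not cover self-balancing trees or merge sort, although the lower bound applies to both.
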